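\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\bu}{\mathbf u}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tod}{\xrightarrow{\mathcal D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\title{Parameter estimation for the stochastic heat equation\\ sampled at arbitrary points}
\author{Claude}
\date{Autonomous unpublished manuscript}

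\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the drift $\theta$ and the volatility $\sigma$ of the one dimensional stochastic heat equation from its values at an arbitrary set of $N$ points in a compact space-time rectangle. If $\sigma$ is known, the position of the points does not affect the rate: the maximum likelihood estimator is $\sqrt N$-consistent, asymptotically normal and efficient for every sequence of sampling sets. If both parameters are unknown, the position is decisive. We introduce an explicit functional of the slopes $|\Delta x|/\sqrt{|\Delta t|}$ between sampling points. For every sampling set, it determines the Fisher information and the minimax risk, up to powers of the logarithm of the smallest distance between two points, and maximum likelihood attains this risk. With no logarithmic loss, we characterize the sampling sets that allow joint estimation at rate $\sqrt N$, and we obtain the exact rate and an efficient central limit theorem for all non-uniform product grids and for random points.

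\medskip
\noindent\textsc{Keywords:} statistics for SPDEs, stochastic heat equation, irregular sampling, maximum likelihood, minimax rate, Whitney decomposition.

\noindent\textsc{MSC2020:} 60H15, 62F12, 62M40.
\end{abstract}

\section{Introduction}
Let $u$ be the solution of the stochastic heat equation
\begin{equation}\label{eq:spde}
du(t,x)=\theta u_{xx}(t,x)\,dt+\sigma\,dW(t,x),\qquad u(0,x)=0,\qquad t>0,\ x\in G,
\end{equation}
driven by space-time white noise. The domain $G$ is either $\bR$, or $(0,\pi)$ with zero boundary values. We wish to recover the positive constants $\theta$ and $\sigma$ from the values of one realization at $N$ points.

Posp\'{\i}\v{s}il and Tribe \cite{PT} derived consistent estimators from the quadratic variation in space and the quartic variation in time. Cialenco and Huang \cite{CH} considered equidistant observations, either in time at one location (their scheme (A)) or in space at one instant (scheme (B)). They proved central limit theorems at rate $\sqrt N$ for one parameter when the other is known. They also combined the two schemes into consistent joint estimators, whose limit law they left open. High frequency observations at several locations are treated in \cite{BT,Chong}. The closest work on joint estimation is that of Hildebrandt and Trabs \cite{HT}. For the stationary solution on an equidistant grid of $n$ times and $m$ locations they found the rate $(m^3\wedge n^{3/2})^{-1/2}$, which is of order $N^{-1/2}$ only if $n\asymp m^2$. They also showed that scheme (A) identifies only $\sigma^2/\sqrt\theta$, and scheme (B) only $\sigma^2/\theta$. All these results rest on equidistant sampling in at least one variable. For optimal rates under local, continuous time measurements see \cite{ATW}.

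Irregular sampling has received more attention in spatial statistics; see \cite{LSW} for Mat\'ern fields. Castruccio \cite{Cb} recently gave a general efficiency theory for maximum likelihood on a fixed domain. It excludes fields whose smoothness depends on the direction, such as $u$. Moreover, on general designs it assumes that the information has maximal order and that the parameters are not confounded. For \eqref{eq:spde} they can be confounded to any degree, and the problem is to read this degree from the sampling set.

In this paper the sampling set is any finite subset of a compact rectangle in $(0,\infty)\times G$. We prove the following.
\begin{itemize}
\item If $\sigma$ is known, then $\theta$ is estimated efficiently at rate $\sqrt N$ from every sampling set (Theorem~\ref{th:one}). Under scheme (A), with arbitrary observation times, the asymptotic variance is $8\theta^2$. That of the estimator in \cite{CH} is at least $32\theta^2/3$.
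\item If both parameters are unknown, then for every sampling set the minimax mean squared error is $1/(1+\Lambda)$ up to logarithmic factors, where $\Lambda$ is the explicit geometric sum \eqref{eq:Lambda}. Maximum likelihood attains this rate (Theorem~\ref{th:main}).
\item Joint estimation at rate $\sqrt N$ is possible if and only if $\Lambda\asymp N$. In that case, and for all product grids that allow consistent estimation, maximum likelihood has the exact minimax rate and is asymptotically normal and efficient (Theorem~\ref{th:sharp} and Example~\ref{ex:product}).
\end{itemize}
The logarithm in the second statement is that of the smallest distance between two points, so it is of order $\log N$ for polynomially separated points. Its powers are not optimized. For general sampling sets whose $\Lambda$ grows only logarithmically, our bounds need not decide whether consistent joint estimation is possible.

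As in \cite{CH}, we separate a self-similar part from a smooth one, here at the level of the covariance. The variance of an increment reacts to $\theta$ in a way that depends only on its slope $|\Delta x|/\sqrt{|\Delta t|}$. Hence $\theta$ can be told from $\sigma$ to the extent that different slopes occur. To count slopes without redundancy we group the pairs of points into $O(N)$ cells. This is a parabolic form of the well-separated pair decomposition \cite{CK,HM}, and the resulting sum of squares resembles Jones' sum of $\beta$-numbers \cite{Jones}. The Fisher information is a squared Hilbert--Schmidt norm. We bound it from above by extending a kernel off the sampling set, as in the theory of equivalent Gaussian measures \cite{IR}. We bound it from below by testing against Bessel systems, a device used with Fourier systems in \cite{Ca}.

Section~\ref{sec:setup} introduces the notation and four auxiliary results, which are proved in the Appendix. Section~\ref{sec:one} treats one unknown parameter, Section~\ref{sec:joint} treats joint estimation, and Section~\ref{sec:ex} contains examples.

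\section{Setting and preliminary results}\label{sec:setup}
Fix a compact rectangle $K\subset(0,\infty)\times G$ and an interval $\Theta=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+$. The parameter ranges over $\Theta\times(0,\infty)$. A \emph{design} is a set $X\subset K$ of $N\ge2$ points. We observe $\bu=(u(z))_{z\in X}\sim\cN(0,\sigma^2C_\theta)$, where $C_\theta=(k_\theta(z,z'))_{z,z'\in X}$ and $\sigma^2k_\theta$ is the covariance function of $u$. Unless stated otherwise, the constants $c,C$ and those in $\lesssim$, $\asymp$, $O(\cdot)$ depend only on $G,K,\Theta$, and not on $X$.

For $z=(t,x)$ define the parabolic length and the \emph{slope} by
\[
|z|=|t|^{1/2}+|x|,\qquad s(z)=|x|/|t|^{1/2}\in[0,\infty].
\]
All distances and balls in the plane refer to $|\cdot|$. A \emph{pair} is an ordered pair $p=(z,z')$ of distinct points, and we write $f(p)=f(z-z')$. Put
\[
L=\log(e+1/\delta),\qquad \delta=\text{the smallest distance between two points of }X.
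\]
A ball of radius $r$ has area of order $r^3$, so $\log N\lesssim L$.

\paragraph{The covariance.} Let $g_v(x)=(4\pi v)^{-1/2}e^{-x^2/4v}$, let $Z$ be standard normal with density $\varphi$, and set
\[
\gamma_\theta(t,x)=\frac1{2\theta}\bE\big|x+\sqrt{2\theta|t|}\,Z\big|=\frac{|x|}{2\theta}+\int_0^{|t|}g_{\theta v}(x)\,dv,\qquad \kappa_\theta=-\theta\,\partial_\theta\log\gamma_\theta .
\]
For $x\ne0$, $g_v(x)$ vanishes to infinite order as $v\downarrow0$, so $\gamma_\theta$ is smooth off the origin. It is \emph{homogeneous}, by which we mean $\gamma_\theta(\ell^2t,\ell x)=\ell\gamma_\theta(t,x)$, and $\gamma_\theta(z)\asymp|z|$. Differentiation gives
\begin{equation}\label{eq:euler}
(1-\kappa_\theta)\gamma_\theta=t\,\partial_t\gamma_\theta=|t|\,g_{\theta|t|}(x),\qquad (2\kappa_\theta-1)\gamma_\theta=x\,\partial_x\gamma_\theta .
\end{equation}
Thus $\kappa_\theta$ is a function of the slope alone:
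\[
\kappa_\theta(s)=1-\frac{\varphi(y)}{m(y)},\qquad y=\frac{s}{\sqrt{2\theta}},\qquad m(y)=\bE|y+Z| .
\]
Its $y$-derivative is $\varphi\,(ym+m')/m^2$, so it increases from $\kappa_\theta(0)=1/2$ to $\kappa_\theta(\infty)=1$. We have $m\asymp1+y$ and $m'\asymp y/(1+y)$. Writing $w(a)=(2a-1)(1-a)$, we deduce
\begin{equation}\label{eq:kappa}
\partial_s\kappa_\theta\asymp\frac{s\,e^{-s^2/4\theta}}{1+s},\qquad
\kappa_\theta-\frac12\asymp\frac{x^2}{|z|^2},\qquad
1-\kappa_\theta\asymp\frac{e^{-s^2/4\theta}}{1+s},\qquad
s\,\partial_s\kappa_\theta\gtrsim w(\kappa_\theta).
\end{equation}

Let $\cW$ be the Hilbert space of functions on $\bR^2$ with norm $\|F\|_\cW^2=\int(F^2+F_t^2+F_{xx}^2)$. Its Fourier weight is $1+\omega_1^2+\omega_2^4\asymp(1+|\omega|)^4$, whose reciprocal is integrable. Hence $\cW$ is an algebra of continuous functions, and its dual $(\cH,\|\cdot\|)$ contains the point masses $\delta_z$. Let $V\subset\cH$ be the span of $\{\delta_z:z\in X\}$. A kernel $b$ on $X\times X$ defines the bilinear form $\iint b\,d\mu\,d\nu$ on $V$, and so an operator on $V$, with norms $\|b\|_\op$ and $\|b\|_\HS$. A function $b$ on $\bR^2$ is identified with the kernel $b(z-z')$. Restricting a form to a subspace does not increase its Hilbert--Schmidt norm, so
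\begin{equation}\label{eq:ext}
\|b\|_\HS\le\|F\|_{\cW\otimes\cW}\qquad\text{whenever }F=b\text{ on }X\times X.
\end{equation}
Here $\|F\|^2_{\cW\otimes\cW}$ is the sum of $\|(\partial\otimes\partial')F\|^2_{L^2(\bR^4)}$ over $\partial,\partial'\in\{1,\partial_t,\partial_x^2\}$.

\begin{proposition}\label{pr:cov}
We have $k_\theta(z,z')=-\frac12\gamma_\theta(z-z')+q_\theta(z,z')$, where $q$ is smooth in $(\theta,z,z')$ near $\Theta\times K\times K$. Moreover $k_\theta(\mu,\mu)\asymp\|\mu\|^2$ on $V$, and $\|\partial_\theta^j\gamma_\theta\|_\op+\|\partial_\theta^jq_\theta\|_\HS\lesssim1$ for $j=0,1,2$.
\end{proposition}

In the proofs $(\theta_0,\sigma_0)$ is the true parameter, and
\[
\xi=\sigma_0^{-1}C_{\theta_0}^{-1/2}\bu\sim\cN(0,I),\qquad A_\theta=C_{\theta_0}^{-1/2}C_\theta C_{\theta_0}^{-1/2}.
\]
By Proposition~\ref{pr:cov}, the eigenvalues of $A_\theta$ are of order one, and the derivatives $A_\theta',A_\theta''$ have bounded operator norm. Also $\|C_{\theta_0}^{-1/2}bC_{\theta_0}^{-1/2}\|_F\asymp\|b\|_\HS$ for every kernel $b$, where $\|\cdot\|_F$ is the Frobenius norm.

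\paragraph{Cells.} A \emph{box} of side $\ell\in2^{\mathbb Z}$ is a set $[i\ell^2,(i+1)\ell^2)\times[j\ell,(j+1)\ell)$ with $i,j\in\mathbb Z$. It has diameter $2\ell$ and splits into eight children of side $\ell/2$. Given a pair $p=(z,z')$, choose $\ell\in2^{\mathbb Z}$ with $16\ell\le|p|<32\ell$. The \emph{cell} of $p$ is $R(p)=Q\times Q'$, where $Q\ni z$ and $Q'\ni z'$ are boxes of side $\ell$. We say that $p$ \emph{occupies} this cell, and we call $\ell=\ell(R)$ its side.

For $S\subset[0,\infty]$, let $n(S)$ be the number of cells occupied by pairs in $X$ with slope in $S$, and put
\[
D=\min\big\{n([0,\tfrac12)),\,n((2,\infty])\big\},\qquad \bar D=\min\big\{n([0,\infty)),\,n((0,\infty])\big\}.
\]

\begin{lemma}\label{le:count}
\begin{enumerate}[(a)]
\item The pairs in $X$ occupy at least $N-1$ and at most $CN$ cells.
\item Let $Y\subset X$ have mutual distances at least $d$. Then $Y$ can be partitioned into at most $C(1+D)$ groups such that a ball of radius $r$ contains at most $C(1+r/d)^2$ points of any one group. The groups are contained in distinct boxes, with sides between $\min(1,d/4)$ and $1$.
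\end{enumerate}
\end{lemma}

For a pair $p=(z,z')$ in $X$ let $e_p=|p|^{-1/2}(\delta_z-\delta_{z'})$. By Proposition~\ref{pr:cov}, $\|e_p\|\lesssim1$. These vectors can be strongly correlated, but those from distinct cells contribute separately to a Hilbert--Schmidt norm.

\begin{lemma}\label{le:extract}
Let $B$ be an operator on $V$ with $\|B\|_\op\le C_0$. Suppose that $\|Be_p\|\ge\varepsilon$ for $n$ pairs $p$ that occupy distinct cells. Then $\|B\|_\HS^2\ge c(\varepsilon,C_0)\,n$, with $c(\varepsilon,C_0)>0$.
\end{lemma}

\paragraph{Likelihood.} Along a sequence of designs, we call an estimator \emph{efficient} at a parameter value if the experiments are locally asymptotically normal there, with unit information after normalization, and the normalized error equals the central sequence up to $o_\bP(1)$. Such an estimator is optimal in the sense of H\'ajek's convolution theorem \cite[Chapter II]{IH}. The next lemma reduces our statistical statements to matrix estimates.

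\begin{lemma}\label{le:mle}
Let $P_\theta$, $\theta\in\Theta$, be a $C^2$ family of positive definite $N\times N$ matrices with eigenvalues of order one, $P_{\theta_0}=I$ and $\|P_\theta'\|_\op\lesssim1$. Suppose that $\|P_\theta-I\|_F^2\ge M(\theta-\theta_0)^2$ on $\Theta$, with $M>0$. Let $\theta^\star$ minimize
\[
\Psi(\theta)=\xi^\top(P_\theta-I)\xi-\log\det P_\theta .
\]
\begin{enumerate}[(a)]
\item We have $\bE\Psi(\theta)\asymp\|P_\theta-I\|_F^2$ and $\bE(\theta^\star-\theta_0)^2\lesssim(\log N)^2/M$.
\item If $\|P_\theta'\|_F^2+\|P_\theta''\|_F^2\le C_1M$ on $\Theta$, then $\bE|\theta^\star-\theta_0|^k\le C(k,C_1)M^{-k/2}$ for all $k\ge1$.
\item Suppose in addition that $M\to\infty$ along a sequence, with $C_1$ and $\theta_0\in(\theta_-,\theta_+)$ fixed. Put $\cI=\frac12\|P_{\theta_0}'\|_F^2\asymp M$ and $\zeta=(\tr P'_{\theta_0}-\xi^\top P'_{\theta_0}\xi)/(2\sqrt\cI)$. Then $\zeta\tod\cN(0,1)$ and, uniformly for bounded $v$,
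\[
\Psi(\theta_0+v/\sqrt\cI)=v^2-2v\zeta+o_\bP(1),\qquad \sqrt\cI(\theta^\star-\theta_0)=\zeta+o_\bP(1).
\]
\end{enumerate}
\end{lemma}

Note that $-\Psi(\theta)/2$ is the log-likelihood ratio of $\cN(0,P_\theta^{-1})$ to $\cN(0,I)$, and $\bE\Psi(\theta)/2$ is the corresponding Kullback--Leibler divergence. Our minimax lower bounds use the two point method \cite[Chapter 2]{Ts}. If two parameters at distance $\varepsilon$ have divergence at most one, then every estimator has mean squared error at least $c\varepsilon^2$ at one of them.

\section{Arbitrary sampling with one unknown parameter}\label{sec:one}
If $\theta$ is known, then $\bu^\top C_\theta^{-1}\bu/N$ has the law $\sigma^2\chi^2_N/N$ on every design, and there is nothing to prove. Suppose therefore that $\sigma$ is known. The maximum likelihood estimator and the Fisher information are
\[
\widehat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\big\{\log\det C_\theta+\sigma^{-2}\bu^\top C_\theta^{-1}\bu\big\},\qquad I_\theta=\tfrac12\tr\big[(C_\theta^{-1}C_\theta')^2\big].
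\]

\begin{theorem}\label{th:one}
Assume that $\sigma$ is known.
\begin{enumerate}[(a)]
\item For every design, $1+I_\theta\asymp N$, and $\sup_{\theta\in\Theta}\bE_\theta|\widehat\theta-\theta|^k\le C_kN^{-k/2}$ for all $k\ge1$. The minimax mean squared error over $\Theta$ is of order $1/N$.
\item Along every sequence of designs with $N\to\infty$, and at every $\theta\in(\theta_-,\theta_+)$, the estimator $\widehat\theta$ is efficient and $\sqrt{I_\theta}\,(\widehat\theta-\theta)\tod\cN(0,1)$.
\item If all points have the same space coordinate, then $I_\theta=N/(8\theta^2)+O(\sqrt N)$. If they have the same time coordinate, then $I_\theta=N/(2\theta^2)+O(\sqrt N)$.
\end{enumerate}
\end{theorem}

By (a) with $k=4$ and the Borel--Cantelli lemma, $\widehat\theta$ is strongly consistent along any sequence of designs of strictly increasing size. For the proof, and for later use, put
\[
E=\frac{A_\theta-I}{\theta-\theta_0},\qquad h=\frac{\gamma_\theta/\gamma_{\theta_0}-1}{\theta-\theta_0},
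\]
understood as derivatives when $\theta=\theta_0$. Since $\gamma_\theta/\gamma_{\theta_0}=\exp(-\int_{\theta_0}^\theta\kappa_v\,dv/v)$, the function $h$ depends only on the slope. By \eqref{eq:kappa},
\begin{equation}\label{eq:h}
-h\asymp1,\qquad -\partial_sh\gtrsim\partial_s\kappa_{\theta_*}\quad\text{for all }\theta_*\in[\theta_-,\min(\theta,\theta_0)].
\end{equation}
For $|\lambda|\lesssim1$ let $B_\lambda$ be the form on $V$ with kernel $(h-\lambda)\gamma_{\theta_0}$. Proposition~\ref{pr:cov} and the definition of $e_p$ give
\begin{equation}\label{eq:B}
\|B_\lambda\|_\op\lesssim1,\qquad\|B_\lambda\|_\HS\lesssim1+\|E-\lambda I\|_F,\qquad|B_\lambda(e_p,e_p)|\asymp|h(p)-\lambda| .
\end{equation}

\begin{proposition}\label{pr:one}
For every design and all $\theta,\theta_0\in\Theta$, we have $1+\|E\|_F^2\asymp N$.
\end{proposition}
\begin{proof}
The upper bound follows from $\|E\|_\op\lesssim1$. By \eqref{eq:h} and \eqref{eq:B}, $\|B_0e_p\|\gtrsim1$ for every pair. Lemmas~\ref{le:count}(a) and~\ref{le:extract} then give $\|B_0\|_\HS^2\gtrsim N$.
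\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
Take $P_\theta=A_\theta^{-1}$, so that $\widehat\theta$ minimizes $\Psi$ and $\cI=I_{\theta_0}$. We have $\|P_\theta-I\|_F\asymp|\theta-\theta_0|\,\|E\|_F$ and $\|P_\theta'\|_F^2+\|P_\theta''\|_F^2\lesssim N$. When $N$ exceeds a constant, Lemma~\ref{le:mle} applies with $M=cN$ and gives (b) and the moment bounds. For smaller $N$ these bounds are trivial. Two values of $\theta$ at distance $cN^{-1/2}$ have divergence at most one, which completes (a).

In (c), $\kappa_{\theta_0}$ takes one value $a$ on all pairs, namely $1/2$ or $1$. So the kernel $\theta\partial_\theta\gamma_\theta+a\gamma_\theta$ vanishes on $X\times X$. Proposition~\ref{pr:cov} gives $\|\theta_0A'_{\theta_0}+aI\|_F\lesssim1$, and hence $I_{\theta_0}=Na^2/(2\theta_0^2)+O(\sqrt N)$.
\end{proof}

\section{Arbitrary sampling and joint estimation of $\theta$ and $\sigma$}\label{sec:joint}
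When both parameters are unknown, the maximum likelihood estimator is
\[
\bar\theta\in\operatorname*{argmin}_{\theta\in\Theta}\,(\det C_\theta)^{1/N}\,\bu^\top C_\theta^{-1}\bu,\qquad \bar\sigma^2=\bu^\top C_{\bar\theta}^{-1}\bu/N .
\]
Write $A^\circ=A-N^{-1}(\tr A)I$ for the traceless part of a matrix. Let $\alpha=\log\sigma^2+N^{-1}\log\det C_\theta$, and let $\bar\alpha$ be its value at $(\bar\theta,\bar\sigma)$. In the coordinates $(\theta,\alpha)$ the Fisher information is diagonal, with entries $J_\theta$ and $N/2$, where
\[
J_\theta=\tfrac12\tr\big[\big((C_\theta^{-1}C_\theta')^\circ\big)^2\big].
\]
Thus $J_\theta$ is the information on $\theta$ that remains when $\sigma$ is unknown. The risk of an estimator $(\tilde\theta,\tilde\sigma)$ is
\[
\sup_{\theta\in\Theta,\ \sigma>0}\bE_{\theta,\sigma}\big[(\tilde\theta-\theta)^2+\log^2(\tilde\sigma/\sigma)\big].
\]
Denote by $\cE_{\rm ML}$ the risk of $(\bar\theta,\bar\sigma)$, and by $\cE$ the infimum of the risk over all estimators.

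For a pair $p=(z,z')$ in $X$, the relative size of the cluster around $z$ is
\[
r(p)=\max\big\{|z-z''|/|p|\ :\ z''\in X,\ |z-z''|\le|p|/2\big\}\in[0,\tfrac12].
\]
With the sum running over the occupied cells, define
\begin{equation}\label{eq:Lambda}
\Lambda_\theta=\min_{a\in[1/2,1]}\ \sum_R\ \max_{p:\,R(p)=R}\Big\{\big(\kappa_\theta(p)-a\big)^2+w(a)^2\,r(p)\Big\},\qquad\Lambda=\Lambda_{\theta_-}.
\end{equation}
The first term measures how far the slopes are from a common value. The second reflects the fact that three points can have equal mutual slopes only if the slope is $0$ or $\infty$, the two cases in which $w(a)=0$. The definitions and Lemma~\ref{le:count}(a) give $D\lesssim\Lambda_\theta\lesssim\bar D\lesssim N$.

\begin{theorem}\label{th:main}
For every design and every $\theta\in\Theta$,
\[
L^{-3}(1+\Lambda_\theta)\lesssim1+J_\theta\lesssim L^{16}(1+\Lambda_\theta),
\qquad
\frac{L^{-16}}{1+\Lambda}\lesssim\cE\le\cE_{\rm ML}\lesssim\frac{L^5}{1+\Lambda}.
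\]
\end{theorem}

The next result has no logarithmic factors and involves no separation of the points.

\begin{theorem}\label{th:sharp}
\begin{enumerate}[(a)]
\item For every design, $(1+\bar D)^{-1}\lesssim\cE\lesssim(1+D)^{-1}$.
\item Along a sequence of designs with $N\to\infty$, the product $N\cE$ is bounded if and only if $\liminf\Lambda/N>0$.
\item Consider a sequence of designs with $\Lambda\to\infty$ along which $N/\Lambda$ or $\bar D/D$ is bounded. Then, eventually and with constants depending on this bound, $J_\theta\asymp\Lambda$ and $\cE\asymp\cE_{\rm ML}\asymp1/\Lambda$. For $\theta\in(\theta_-,\theta_+)$ and $\sigma>0$, the estimator $(\bar\theta,\bar\alpha)$ is efficient, and
\[
\Big(\sqrt{J_\theta}\,(\bar\theta-\theta),\ \sqrt{N/2}\,(\bar\alpha-\alpha)\Big)\tod\cN(0,I_2),\qquad
\frac{\log(\bar\sigma^2/\sigma^2)}{(2/N+\tau_\theta^2/J_\theta)^{1/2}}\tod\cN(0,1),
\]
where $\tau_\theta=-N^{-1}\tr(C_\theta^{-1}C_\theta')$ is of order one for large $N$.
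\end{enumerate}
\end{theorem}

Both theorems follow from a lower and an upper bound on traceless parts. We begin with the lower bound, in the notation of Section~\ref{sec:one}.

\begin{proposition}\label{pr:lower}
Let $\theta,\theta_0\in\Theta$ and $\theta_-\le\theta_*\le\min(\theta,\theta_0)$. Then
\[
1+\|E^\circ\|_F^2\gtrsim D,\qquad 1+\|E^\circ\|_F^2\gtrsim L^{-3}\Lambda_{\theta_*}.
\]
If $\Lambda_{\theta_*}\ge\varepsilon N$, then $1+\|E^\circ\|_F^2\ge c_\varepsilon N$ with $c_\varepsilon>0$.
\end{proposition}

\begin{proof}
Take $\lambda=N^{-1}\tr E$, and write $B=B_\lambda$, $b=(h-\lambda)\gamma_{\theta_0}$ and $\kappa=\kappa_{\theta_*}$. By \eqref{eq:B} it suffices to bound $1+\|B\|_\HS^2$ from below. Let $s_0\in[0,\infty]$ minimize $|h(s_0)-\lambda|$, and put $a=\kappa(s_0)$ and $w=w(a)$. As $h$ is continuous and monotone, $|h-\lambda|\ge|h-h(s_0)|$. So \eqref{eq:h} and \eqref{eq:B} give
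\begin{equation}\label{eq:diag}
|\kappa(p)-a|\lesssim|h(p)-\lambda|\asymp|B(e_p,e_p)| .
\end{equation}
The left side is bounded below either on all pairs of slope less than $1/2$, or on all pairs of slope greater than $2$. Lemma~\ref{le:extract} yields $\|B\|_\HS^2\gtrsim D$, which is the first assertion.

\smallskip
\emph{Step 1: three points.} Let $p_1=(z,z')$, and let $z''$ attain the maximum in the definition of $r=r(p_1)$. If $r>0$, put $p_2=(z'',z')$ and $p_3=(z,z'')$. Otherwise put $p_2=p_3=p_1$. We claim that
\begin{equation}\label{eq:triple}
(\kappa(p_1)-a)^2+w^2r\lesssim\eta^2,\qquad\text{where }\eta=\max_{i,j}|B(e_{p_i},e_{p_j})| .
\end{equation}
By \eqref{eq:diag}, only $w\sqrt r\lesssim\eta$ needs proof. We may assume that $r,w>0$ and that $\eta\le\epsilon w$ for a small constant $\epsilon$. By homogeneity we may also normalize $|p_1|=1$. Then
\[
\sqrt r\,B(e_{p_1},e_{p_3})=b(p_2)-b(p_1)-b(p_3),\qquad|b(p_3)|\lesssim\eta r,\qquad|\gamma_{\theta_0}(p_1)-\gamma_{\theta_0}(p_2)|\lesssim r .
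\]
Together with $|h(p_1)-\lambda|\lesssim\eta$, this gives $|\kappa(p_1)-\kappa(p_2)|\lesssim|h(p_1)-h(p_2)|\lesssim\eta\sqrt r$.

The three values $\kappa(p_i)$ lie within $C\epsilon w$ of $a$, and on that interval $w(\cdot)\ge w/2$. So the slopes $s_i=s(p_i)$ are positive and finite, and the last inequality in \eqref{eq:kappa} gives
\[
|\log(s_1/s_3)|\lesssim\epsilon,\qquad|\log(s_1/s_2)|\lesssim\eta\sqrt r/w .
\]
Let $(t_i,x_i)$ be the difference of the two points of $p_i$. Then $x_2=(1+v)x_1$ with $v=-x_3/x_1$. Since $|x_i|=|p_i|s_i/(1+s_i)$, we have $|v|=r(1+O(\epsilon))\le0.55$. Insert $|t_i|=x_i^2/s_i^2$ into $\big||t_2|-|t_1|\big|\le|t_3|$ and divide by $|t_1|$. We obtain
\[
\big|(1+v)^2s_1^2/s_2^2-1\big|\le v^2s_1^2/s_3^2,\qquad\text{hence}\qquad 2|v|-(2+O(\epsilon))v^2\lesssim\eta\sqrt r/w .
\]
The left side of the last inequality is at least $r/2$. This proves \eqref{eq:triple}.

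\smallskip
\emph{Step 2: the last assertion.} Suppose that $\Lambda_{\theta_*}\ge\varepsilon N$. There are $O(N)$ occupied cells and the terms in \eqref{eq:Lambda} are bounded. So at least $c\varepsilon N$ cells are occupied by a pair $p_1$ with $(\kappa(p_1)-a)^2\ge c\varepsilon$ or $w^2r(p_1)\ge c\varepsilon$. In the first case $\|Be_{p_1}\|\gtrsim\sqrt\varepsilon$ by \eqref{eq:diag}. In the second case $\|Be_{p_i}\|\gtrsim\sqrt\varepsilon$ for some $i$ by \eqref{eq:triple}. Then $|p_i|\gtrsim\varepsilon|p_1|$, so $R(p_i)$ determines $R(p_1)$ up to $C_\varepsilon$ choices. Lemma~\ref{le:extract} now gives $\|B\|_\HS^2\ge c_\varepsilon N$.

\smallskip
\emph{Step 3: summation within a group.} By \eqref{eq:triple}, we can choose for each occupied cell $R=Q\times Q'$ a point $z_R\in X\cap Q$ and normalized increments $e_R,e_R'$, supported within $32\ell(R)$ of $z_R$, such that
\[
\Lambda_{\theta_*}\lesssim\sum_RB(e_R,e_R')^2 .
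\]
Split the cells into $O(L)$ families, in each of which the side $\ell$ is constant and the points $z_R$ have mutual distances at least $1000\ell$. Fix one family, and divide it into groups by Lemma~\ref{le:count}(b). For a group $\Gamma$, let $V_\Gamma$ be the span of the vectors $e_R,e_R'$ with $R\in\Gamma$.

By homogeneity, $|\partial_t^i\partial_x^j\gamma_{\theta_0}(z)|\lesssim|z|^{1-2i-j}$. Applying this to mixed second differences, we get for $R\ne\tilde R$ in the family
\[
|k_{\theta_0}(e_R,e_{\tilde R})|+|k_{\theta_0}(e_R',e_{\tilde R}')|\lesssim\ell/|z_R-z_{\tilde R}| .
\]
At most $C4^j$ points of $\Gamma$ lie within $2^j\ell$ of $z_R$. So the Gram matrix of $(e_R\otimes e_R')_{R\in\Gamma}$, in the inner product induced by $k_{\theta_0}$, has absolute row sums $O(L)$ and therefore norm $O(L)$. That inner product is equivalent to the one of $\cH$, and hence
\begin{equation}\label{eq:within}
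\sum_{R\in\Gamma}B(e_R,e_R')^2\lesssim L\,\|B|_{V_\Gamma}\|_\HS^2 .
\end{equation}

\emph{Step 4: summation over the groups.} Consider the groups whose boxes have a given side $\ell'$. There are $O(L)$ values of $\ell'$, and $\ell\lesssim\ell'\le1$. Choose cutoffs $\chi_\Gamma$ at scale $\ell'$ that equal one on the supports of the elements of $V_\Gamma$ and are supported in fixed dilates $\widehat Q_\Gamma$ of the boxes. These rectangles have bounded overlap.

For $F\in\cW$, the Poincar\'e inequality provides an affine function $F_\Gamma$ of $x$ with
\[
\|\chi_\Gamma(F-F_\Gamma)\|_\cW^2\lesssim\int_{\widehat Q_\Gamma}(F_t^2+F_{xx}^2).
\]
Indeed, one compares $F$ with its time average, compares that average with an affine function, and bounds the first $x$-derivative by interpolation. Let $V_\Gamma^0\subset V_\Gamma$ consist of the measures that annihilate $1$ and $x$, and let $\Pi_\Gamma$ be the orthogonal projection onto it. For $\mu_\Gamma\in V_\Gamma^0$ we have $\mu_\Gamma(F)=\mu_\Gamma(\chi_\Gamma(F-F_\Gamma))$, so $\|\sum\mu_\Gamma\|^2\lesssim\sum\|\mu_\Gamma\|^2$. Equivalently, $\sum\Pi_\Gamma\le CI$. It follows that
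\[
\sum_\Gamma\|B|_{V_\Gamma^0}\|_\HS^2\le\sum_\Gamma\tr(B\Pi_\Gamma B)\lesssim\|B\|_\HS^2 .
\]
The codimension of $V_\Gamma^0$ in $V_\Gamma$ is at most two, so $\|B|_{V_\Gamma}\|_\HS^2\le\|B|_{V_\Gamma^0}\|_\HS^2+4\|B\|_\op^2$. A family has at most $C(1+D)$ groups. Summing \eqref{eq:within} over groups and families therefore gives
\[
\Lambda_{\theta_*}\lesssim L^2\big(L\|B\|_\HS^2+1+D\big)\lesssim L^3\big(1+\|B\|_\HS^2\big).\qedhere
\]
\end{proof}

\begin{proposition}\label{pr:upper}
For all $\theta,\theta_0\in\Theta$ and $j=0,1,2$,
\[
\|(\partial_\theta^jA_\theta)^\circ\|_F^2\lesssim1+\bar D,\qquad J_\theta\lesssim1+L^{16}\Lambda_\theta,\qquad J_\theta\lesssim1+\sqrt{N\Lambda_\theta}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: localization.} For a box $Q$ of side $\ell$, let $Q^*$ be its open $\ell$-neighbourhood, which has diameter at most $4\ell$. Consider the cells $R=Q\times Q'$ of all pairs in the plane. On $R^*=Q^*\times Q'^*$ we have $10\ell\le|z-z'|\le38\ell$, so each $R^*$ meets boundedly many others. Take rescaled copies of a fixed bump function, equal to one on $R$ and supported in $R^*$, and divide by their sum. This gives a partition of unity $(\phi_R)$ off the diagonal, and $\phi_R$ has bounded derivatives after rescaling to $\ell(R)=1$.

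Let $\cR$ be the set of cells for which $X_R=X\cap Q^*$ and $X_R'=X\cap Q'^*$ are both nonempty. The pairs in $X_R\times X_R'$ occupy boundedly many cells, and each occupied cell arises in this way from boundedly many $R$. In particular $\#\cR\lesssim N$, and the sides take $O(L)$ values.

In coordinates rescaled to $\ell(R)=1$, put
\[
\|f\|_R=\inf\{\|F\|_{\cW\otimes\cW}:F=f\text{ on }X_R\times X_R'\}.
\]
For a homogeneous function $b$ with $b(0)=0$ we have
\begin{equation}\label{eq:local}
\|b\|_\HS^2\lesssim\sum_{R\in\cR}\|b\|_R^2 .
\end{equation}
To see this, take a nearly optimal $F$ for each $R$, return to the original coordinates, multiply by $\ell(R)\phi_R$, and sum. The sum agrees with $b$ on $X\times X$, and the supports have bounded overlap. Under the rescaling, the top order terms of the squared norm are multiplied by $\ell^2\ell^{-8}\ell^6=1$, and the others by positive powers of $\ell\lesssim1$. So \eqref{eq:local} follows from \eqref{eq:ext}.

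Fix $p_R=(z_R,z_R')\in X_R\times X_R'$, and let $\rho_R=\max(\diam X_R,\diam X_R')/\ell(R)\le4$. If $f$ is a function of $z-z'$, then, in rescaled coordinates,
\begin{equation}\label{eq:cluster}
\|f\|_R^2\lesssim f(p_R)^2+\rho_R\|f\|_{C^4}^2,
\end{equation}
where the $C^4$ norm is taken on $\{1\le|z-z'|\le50\}$. Indeed, cut $f$ off inside this annulus and write
\[
f(z,z')=f(p_R)+[f(z,z')-f(z_R,z')]+[f(z_R,z')-f(p_R)].
\]
Multiply the first bracket by a cutoff at scale $\rho_R$ in $z$, and the second by one in $z'$. Use cutoffs at unit scale in all remaining variables. The relevant derivatives of both products are $O(\|f\|_{C^4}/\rho_R)$, on a set of volume $O(\rho_R^3)$. If $\rho_R=0$, the brackets can be dropped. This proves \eqref{eq:cluster}.

Now choose $\lambda=O(1)$ so that $b=\partial_\theta^j\gamma_\theta-\lambda\gamma_{\theta_0}$ vanishes at slope $0$. Then $\|b\|_R\lesssim1$, and $\|b\|_R=0$ unless $X_R\times X_R'$ contains a pair of positive slope. Hence
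\[
\|(\partial_\theta^jA_\theta)^\circ\|_F^2\le\|\partial_\theta^jA_\theta-\lambda I\|_F^2\lesssim1+\|b\|_\HS^2\lesssim1+n((0,\infty]).
\]
The same argument applies with slope $\infty$, which proves the first assertion.

For the other two, drop $\theta$ from $\kappa_\theta$ and $\gamma_\theta$. Let $a$ attain the minimum in \eqref{eq:Lambda}, and put $w=w(a)$ and $b=(\kappa-a)\gamma=-\theta\partial_\theta\gamma-a\gamma$. As above, $J_\theta\lesssim1+\sum_\cR\|b\|_R^2$. Let $\beta_R$ be the maximum of $|\kappa-a|$ on $X_R\times X_R'$. Since $|p_R|\ge10\ell(R)$, we have $\rho_R\lesssim r(z_R,z_R')+r(z_R',z_R)$. This and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:sums}
\sum_\cR(\beta_R^2+w^2\rho_R)\lesssim\Lambda_\theta,\qquad\sum_\cR(\beta_R+w\rho_R)\lesssim\sqrt{N\Lambda_\theta}.
\end{equation}

\emph{Step 2: the case $a\ge3/4$.} Here $w\asymp1-a$, and $b=(1-a)\gamma-b_1$ with $b_1=(1-\kappa)\gamma=|t|g_{\theta|t|}(x)$. On the annulus $1\le|z|\le50$ we have $1/|t|\lesssim1+|\log b_1|$. So the derivatives of $b_1$ of order $j$ are $O(b_1(1+|\log b_1|)^{2j})$ there.

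Let $\epsilon\lesssim w+\beta_R$ be the maximum of $b_1$ on the rescaled set $X_R\times X_R'$. Fix $\Phi\in C_c^\infty(-2,2)$ with $\Phi(v)=v$ on $[0,1]$. On $X_R\times X_R'$ we may replace $b_1$ by $\epsilon\Phi(b_1/\epsilon)$, or by $0$ if $\epsilon=0$. By the chain rule, the squared $C^4$ norm of this function is at most
\[
C\epsilon^2(1+|\log\epsilon|)^{16}\lesssim\min\{\epsilon,\ L^{16}\epsilon^2+N^{-1}\}.
\]
Thus \eqref{eq:cluster} bounds $\|b\|_R^2$ by constant multiples of both $\beta_R+w\rho_R$ and $L^{16}(\beta_R^2+w^2\rho_R)+N^{-1}$. Both assertions follow from \eqref{eq:sums}.

\smallskip
\emph{Step 3: the case $a<3/4$, local bound.} Now $w\asymp a-\frac12$. By \eqref{eq:euler}, $b=x^2\psi-(a-\frac12)\gamma$ with $\psi=\partial_x\gamma/(2x)$. The function $\psi$ is smooth off the origin, because $\gamma$ is even in $x$. Write $\tilde R\prec R$ if $\tilde R$ is the cell of a pair contained in $X_R$ or contained in $X_R'$, and set
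\[
S_R=\sum_{\tilde R\prec R}\frac{\ell(\tilde R)}{\ell(R)}\,(w+\beta_{\tilde R}).
\]
Rescale to $\ell(R)=1$, and let $x_R,x_R'$ be the space coordinates of $z_R,z_R'$. We claim that the function $x-x_R$ on $X_R$ has an extension $F$ with $\|F\|_\cW^2\lesssim S_R$.

We use Whitney's construction \cite[Chapter VI]{Stein} with parabolic boxes. Take the maximal boxes $q$ whose distance from $X_R$ is at least ten times their side $\ell_q$. Let $(\chi_q)$ be a partition of unity subordinate to $(q^*)$, and let $(t_q,x_q)\in X_R$ be nearest to $q$. The function $F_0=\sum_q(x_q-x_R)\chi_q$ is constant near each point of $X_R$, with the required value. On $q$ it satisfies
\[
|\partial_tF_0|+|\partial_x^2F_0|+\ell_q^{-1}|\partial_xF_0|\lesssim\ell_q^{-2}o_q,
\]
where $o_q$ is the oscillation of $x$ over the points of $X_R$ within $C\ell_q$ of $q$. Multiplying $F_0$ by a cutoff at unit scale gives $F$ with $\|F\|_\cW^2\lesssim\sup F_0^2+\sum_qo_q^2/\ell_q$. By \eqref{eq:kappa}, a pair with cell $\tilde R$ has squared space increment $O(\ell(\tilde R)^2(w+\beta_{\tilde R}))$. A given $\tilde R$ can realize $o_q$ only if $\ell_q\gtrsim\ell(\tilde R)$, and for boundedly many $q$ of each side. Summing the geometric series proves the claim. In the same way $x'-x_R'$ on $X_R'$ has an extension $F'$.

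Let $\Delta=x_R-x_R'$, so that $\Delta^2\lesssim w+\beta_R$. On $X_R\times X_R'$,
\[
b=\big[\Delta^2\psi-(a-\tfrac12)\gamma\big]+\psi\cdot\big[2\Delta\,(F(z)-F'(z'))+(F(z)-F'(z'))^2\big].
\]
The first bracket has $C^4$ norm $O(w+\beta_R)$, and its value at $p_R$ is $b(p_R)=O(\beta_R)$. We apply \eqref{eq:cluster} to it. As $\cW$ is an algebra, the second term has squared norm $O(\Delta^2S_R+S_R^2)$. Using also $\|b\|_R\lesssim1$, we conclude that
\begin{equation}\label{eq:vert}
\|b\|_R^2\lesssim\beta_R^2+w^2\rho_R+wS_R+\min(1,S_R^2).
\end{equation}

\emph{Step 4: the case $a<3/4$, summation.} For each $\tilde R$ that precedes some cell of $\cR$, let $\pi(\tilde R)$ be such a cell of smallest side. Put $\mu_{\tilde R}=\ell(\tilde R)/\ell(\pi(\tilde R))\le\rho_{\pi(\tilde R)}$.

The map $\pi$ has bounded multiplicity. Indeed, let $R=\pi(\tilde R)$, and let $\tilde R$ be the cell of a pair $(z,z'')$ of length $d$ in, say, $X_R$. If some $z'\in X_R$ had $|z-z'|\ge32d$, then the cell $R_1$ of $(z,z')$ would satisfy $d<\ell(R_1)<\ell(R)$. Then $\tilde R\prec R_1$, contrary to minimality. Hence $d\le\diam X_R\le64d$, which leaves boundedly many choices of $\tilde R$ for a given $R$.

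It follows that $\sum\mu_{\tilde R}\lesssim\sum\rho_R$. Each $\tilde R$ precedes boundedly many cells of each side, so $\sum S_R\lesssim\sum\mu_{\tilde R}(w+\beta_{\tilde R})$. By \eqref{eq:sums},
\[
\sum_\cR S_R\lesssim\sqrt{N\Lambda_\theta},\qquad w\sum_\cR S_R\lesssim\sum(w^2\mu_{\tilde R}+\beta_{\tilde R}^2)\lesssim\Lambda_\theta .
\]
Since $\min(1,S_R^2)\le S_R$, inequality \eqref{eq:vert} now gives the third assertion. For the second, we show that
\begin{equation}\label{eq:S2}
\min(1,S_R^2)\lesssim L\sum_{\tilde R\prec R}(w^2\mu_{\tilde R}+\beta_{\tilde R}^2).
\end{equation}
If $X_R$ or $X_R'$ contains a pair with $\kappa>7/8$, then some $\beta_{\tilde R}$ exceeds $1/8$, and \eqref{eq:S2} is clear. Otherwise all slopes within $X_R$ and within $X_R'$ are bounded. These sets are then covered by $O(\lambda^{-2})$ balls of radius $\lambda\ell(R)$, for every $\lambda\le1$. So $O(\lambda^{-2})$ cells of side $\lambda\ell(R)$ have the form $\pi(\tilde R)$ with $\tilde R\prec R$. By the Cauchy--Schwarz inequality,
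\[
S_R^2\le\sum_{\tilde R\prec R}\frac{\ell(\pi(\tilde R))^2}{\ell(R)^2}\ \sum_{\tilde R\prec R}\mu_{\tilde R}^2(w+\beta_{\tilde R})^2 .
\]
The first factor is $O(L)$, which proves \eqref{eq:S2}. Each $\tilde R$ precedes $O(L)$ cells, so $\sum_\cR\min(1,S_R^2)\lesssim L^2\Lambda_\theta$. With \eqref{eq:vert}, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We have $J_{\theta_0}=\frac12\|(A_{\theta_0}')^\circ\|_F^2$. So the bounds on the information follow from Proposition~\ref{pr:lower} with $\theta=\theta_0=\theta_*$ and from Proposition~\ref{pr:upper}.

Put $P_\theta=(\det A_\theta)^{1/N}A_\theta^{-1}$. This is the precision matrix of $\xi$ when $\theta$ varies and $\alpha$ keeps its true value. It has determinant one, $\bar\theta$ minimizes the corresponding $\Psi$, and $\|P_\theta'\|_F^2\asymp J_\theta$. Furthermore
\begin{equation}\label{eq:sep}
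\|P_\theta-I\|_F\asymp\|A_\theta-(\det A_\theta)^{1/N}I\|_F\ge|\theta-\theta_0|\,\|E^\circ\|_F .
\end{equation}
If $\Lambda\ge CL^3$, then Proposition~\ref{pr:lower} with $\theta_*=\theta_-$ and Lemma~\ref{le:mle}(a) with $M=cL^{-3}\Lambda$ give $\bE(\bar\theta-\theta_0)^2\lesssim L^5/(1+\Lambda)$. For smaller $\Lambda$ this bound is trivial. Next, $\log(\bar\sigma^2/\sigma_0^2)=\log(\xi^\top\xi/N)+O(|\bar\theta-\theta_0|)$, so
\begin{equation}\label{eq:sigma}
\bE\log^2(\bar\sigma/\sigma_0)\lesssim N^{-1}+\bE(\bar\theta-\theta_0)^2 .
\end{equation}
As $1+\Lambda\lesssim N$, the upper bound on $\cE_{\rm ML}$ follows.

For the lower bound, compare $\theta_0=\theta_-$ with $\theta_-+\varepsilon$ at the same value of $\alpha$. The divergence is at most
\begin{equation}\label{eq:KL}
C\|P_{\theta_-+\varepsilon}-I\|_F^2\lesssim\varepsilon^2\sup\{J_\theta:\theta_-\le\theta\le\theta_-+\varepsilon\}.
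\end{equation}
Let $0\le\theta-\theta_-\le1/\log N$. By \eqref{eq:kappa}, $\partial_s\kappa_\theta\lesssim\partial_s\kappa_{\theta_-}$ for $s^2\le4\theta_+\log N$, and $1-\kappa_\theta\lesssim1/N$ for larger $s$. Hence
\[
|\kappa_\theta(s)-\kappa_\theta(s_0)|\lesssim|\kappa_{\theta_-}(s)-\kappa_{\theta_-}(s_0)|+1/N\qquad\text{for all }s,s_0\in[0,\infty].
\]
Taking $s=0$ and $s=\infty$ gives $w(\kappa_\theta(s_0))\lesssim w(\kappa_{\theta_-}(s_0))+1/N$. Therefore $\Lambda_\theta\lesssim1+\Lambda$. Choose
\[
\varepsilon^2=c\max\big\{L^{-16}(1+\Lambda)^{-1},\ (N(1+\Lambda))^{-1/2}\big\}.
\]
For small $c$ we have $\varepsilon\le\min(1/\log N,\theta_+-\theta_-)$, and the divergence is at most one by Proposition~\ref{pr:upper}. Thus
\begin{equation}\label{eq:low}
\cE\gtrsim\max\big\{L^{-16}(1+\Lambda)^{-1},\ (N(1+\Lambda))^{-1/2}\big\},
\end{equation}
which contains the asserted bound.
\end{proof}

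\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Keep $P_\theta$ as in the preceding proof. We first check that
\begin{equation}\label{eq:Pder}
\|P_\theta'\|_F^2+\|P_\theta''\|_F^2\lesssim1+\bar D\lesssim N .
\end{equation}
Put $F_\theta=NA_\theta^\circ/\tr A_\theta$. Then $P_\theta=e^{v(\theta)}(I+F_\theta)^{-1}$, where $v(\theta)=N^{-1}\log\det(I+F_\theta)$. The matrices $F_\theta',F_\theta''$ have bounded operator norm, and squared Frobenius norm $O(1+\bar D)$ by Proposition~\ref{pr:upper}. The same then holds for the first two derivatives of $(I+F_\theta)^{-1}$. Also $|v'|+|v''|\lesssim((1+\bar D)/N)^{1/2}$, and \eqref{eq:Pder} follows.

(a) The lower bound follows from \eqref{eq:KL} and $J_\theta\lesssim1+\bar D$. For the upper bound we may assume that $D$ is large, because $\cE_{\rm ML}\lesssim1$. Select $D$ pairs of slope less than $1/2$ in distinct cells, and $D$ pairs of slope greater than $2$ in distinct cells. Their endpoints form a design with the same value of $D$, and with between $cD$ and $4D$ points. On this design, \eqref{eq:sep} and Proposition~\ref{pr:lower} allow us to apply Lemma~\ref{le:mle}(b) with $M=cD$. By \eqref{eq:sigma}, its maximum likelihood estimator has risk $O(1/D)$.

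(c) By Proposition~\ref{pr:lower}, \eqref{eq:sep} and \eqref{eq:Pder}, all parts of Lemma~\ref{le:mle} eventually apply. We take $M\asymp N\asymp\Lambda$ in the first case and $M\asymp D\asymp\Lambda$ in the second, and $\cI=J_{\theta_0}$. The statements on $J_\theta$ and on the risks follow, using \eqref{eq:sigma}, \eqref{eq:low} and (a).

Let $\zeta'=(\xi^\top\xi-N)/\sqrt{2N}$. Since $\tr P_{\theta_0}'=0$, the variables $\zeta$ and $\zeta'$ are uncorrelated. Each linear combination of them is a centred Gaussian quadratic form whose matrix has operator norm tending to zero. By Lyapunov's theorem, $(\zeta,\zeta')\tod\cN(0,I_2)$. At $\theta=\theta_0+v/\sqrt\cI$ and $\alpha=\alpha_0+\eta$, with $\eta=v'\sqrt{2/N}$, the log-likelihood ratio is
\[
-\tfrac12\big[e^{-\eta}\Psi(\theta)+(e^{-\eta}-1)\xi^\top\xi+N\eta\big]=v\zeta+v'\zeta'-\tfrac12(v^2+v'^2)+o_\bP(1).
\]
Moreover $\bar\alpha-\alpha_0=\log\big((\xi^\top\xi+\Psi(\bar\theta))/N\big)$ and $\Psi(\bar\theta)=O_\bP(1)$. So $\sqrt{N/2}\,(\bar\alpha-\alpha_0)=\zeta'+o_\bP(1)$. This proves efficiency and the first limit.

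Taylor's formula gives
\[
\log(\bar\sigma^2/\sigma_0^2)=\bar\alpha-\alpha_0+\tau_{\theta_0}(\bar\theta-\theta_0)+O_\bP(1/\cI).
\]
Clearly $|\tau_{\theta_0}|\lesssim1$, so the second limit follows once we know that $\tau_{\theta_0}\gtrsim1$. On measures $\mu$ of total mass zero, the form $-\gamma_\theta/2$ equals $(2\pi)^{-2}\int|\widehat\mu|^2(\omega_1^2+\theta^2\omega_2^4)^{-1}d\omega$, which decreases in $\theta$. By Proposition~\ref{pr:cov}, we can therefore write $A_{\theta_0}'=T_1+T_2$, where $\|T_2\|_F\lesssim1$, $\|T_1\|_\op\lesssim1$, and $T_1$ has at most one positive eigenvalue. Hence $-\tr A_{\theta_0}'\ge c\|T_1\|_F^2-C\sqrt N$. By Proposition~\ref{pr:one}, this is at least $cN$ for large $N$.

(b) Sufficiency follows from (c), and necessity from \eqref{eq:low}.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[Arbitrary product grids]\label{ex:product}
Let $X=T\times S$, with $T=\{t_1<\dots<t_n\}$ and $S=\{x_1<\dots<x_m\}$. For $Y\subset\bR$, let $\mathsf P(Y,d)$ be the largest size of a subset of $Y$ with mutual distances at least $d$. Put
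\[
M_x=\sum_{j<m}\mathsf P\big(T,(x_{j+1}-x_j)^2\big),\qquad M_t=\sum_{i<n}\mathsf P\big(S,\sqrt{t_{i+1}-t_i}\big).
\]
We show that $D\asymp\bar D\asymp M_x\wedge M_t$. By Theorem~\ref{th:sharp},
\[
\cE\asymp\frac1{1+M_x\wedge M_t}
\]
uniformly over all product grids, and maximum likelihood is efficient whenever $M_x\wedge M_t\to\infty$.

Let $T_j\subset T$ realize the $j$-th term of $M_x$. The $M_x$ pairs $((t,x_j),(t,x_{j+1}))$, $t\in T_j$, have slope $\infty$. Their cells have side at most $(x_{j+1}-x_j)/16$, and are therefore distinct. Exchanging the roles of time and space gives $D\ge M_x\wedge M_t$.

Conversely, let $Y$ be the set of at most $2M_x$ endpoints of these pairs. Consider a pair $(z,z')$ in $X$ of length $d$, with space coordinates $x\ne x'$. Both $x$ and $x'$ are endpoints of gaps of $S$ of length at most $|x-x'|$. So there are $y,y'\in Y$, with space coordinates $x,x'$, within $|x-x'|$ of $z,z'$ respectively. Then
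\[
d/3\le\max\{|x-x'|,\ d-2|x-x'|\}\le|y-y'|\le3d .
\]
Hence the cell of $(y,y')$ determines that of $(z,z')$ up to boundedly many choices. Lemma~\ref{le:count}(a), applied to $Y$, gives $n((0,\infty])\lesssim M_x$. In the same way $n([0,\infty))\lesssim M_t$.

For equidistant grids $M_x\wedge M_t\asymp m^3\wedge n^{3/2}$, in agreement with \cite{HT}. Other grids behave very differently. With $n$ equidistant times, two sensors at distance $n^{-1/2}$ already give $\cE\asymp1/N$.
\end{example}

\begin{example}[The two schemes of \cite{CH} combined]
Take $n$ equidistant points on a fixed segment $x=x_0$, and $m$ equidistant points on a fixed segment $t=t_0$. Assume that the segments are disjoint or cross at a common sampling point. By Lemma~\ref{le:count}(a), $D\ge n\wedge m-1$. Pairs with one point on each segment occupy boundedly many cells of each side. Such a pair has length $\gtrsim1/m$ if its slope is positive, and length $\gtrsim n^{-1/2}$ if its slope is finite. Hence $\bar D\lesssim n\wedge m$. The optimal joint rate is $(n\wedge m)^{-1/2}$, and maximum likelihood is asymptotically normal and efficient as $n\wedge m\to\infty$, with no relation between $n$ and $m$.
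\end{example}

\begin{example}[Scattered points]
Suppose that $X$ contains $n$ points with mutual distances at least $d$. Let $k\lesssim1+D$ be the number of groups in Lemma~\ref{le:count}(b), and let $\ell_1,\dots,\ell_k$ be the sides of their boxes. These boxes are distinct, and $O(\ell^{-3})$ boxes of side $\ell\le1$ meet $K$. So $\sum\ell_i^2\lesssim k^{1/3}$, and therefore
\[
n\lesssim1+D+d^{-2}(1+D)^{1/3}.
\]
If $n\asymp N$ and $d\asymp N^{-1/3}$ along a sequence, then $D\asymp N$, and both parameters are estimated efficiently at rate $\sqrt N$.

This applies to almost every i.i.d.\ sequence of points, independent of $u$, with a bounded density on $K$. Indeed, let $d=\varepsilon N^{-1/3}$ with $\varepsilon$ small. Each of the first $N$ points is at distance at least $d$ from all its predecessors with conditional probability at least $1/2$. By comparison with the binomial law and the Borel--Cantelli lemma, $n\ge N/4$ eventually. Thus random points give errors of order $N^{-1/2}$, while a square grid gives $N^{-3/8}$.
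\end{example}

\begin{example}[Perturbations of a line]
The following two designs need Theorem~\ref{th:main}. We assume that they lie in $K$; in both, $L\asymp\log N$. First let one sensor oscillate:
\[
X=\{(t_0+i/N,\ x_0+(-1)^iN^{-\nu}):1\le i\le N\},\qquad\tfrac12<\nu<\tfrac34 .
\]
By \eqref{eq:kappa}, $\kappa_\theta-\frac12\lesssim N^{1-2\nu}$ for all pairs. This order is attained at lag one, while $\kappa_\theta=\frac12$ at lag two, and each of these lags occupies at least $cN$ cells. Taking $a=\frac12$ for the upper bound, we get $\Lambda_\theta\asymp N^{3-4\nu}$. The minimax risk is $N^{4\nu-3}$ up to logarithms, although a sensor at rest cannot separate the two parameters.

Next perturb the observation times of scheme (B):
\[
X=\Big\{\Big(t_0+\frac{i\bmod2}{2N^2\log N},\ x_0+\frac iN\Big):1\le i\le N\Big\}.
\]
At lag one $s^2=2\log N$, at lag two $s=\infty$, and no slope is smaller than that at lag one. The same argument with $a=1$ gives $\Lambda_\theta\asymp N^{1-1/\theta}/\log N$. The information $J_\theta$ is at most polylogarithmic for $\theta\le1$, and equals $N^{1-1/\theta}$ up to logarithms for $\theta>1$. So the exponent of the rate can depend on the true parameter, and no functional of the design alone could replace \eqref{eq:Lambda}.
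\end{example}

\appendix
\section{Appendix}

\subsection*{Proof of Proposition~\ref{pr:cov}}
Let $g^G$ be the heat kernel of $G$. By the It\^o isometry,
\[
k_\theta(z,z')=\frac12\int_{|t-t'|}^{t+t'}g^G_{\theta v}(x,x')\,dv .
\]
The free kernel contributes $\frac12\gamma_\theta(t+t',x-x')-\frac12\gamma_\theta(z-z')$, and the first of these terms is smooth for $t,t'>0$. By the method of images, $g_v^G(x,x')-g_v(x-x')$, extended by zero to $v\le0$, is smooth on $\bR\times G\times G$. So its integral over $[0,|t-t'|]$ is smooth across $t=t'$. This gives the decomposition. The bound on $q_\theta$ follows from \eqref{eq:ext} after multiplication by a cutoff.

On $K-K$, a dyadic partition of unity represents $\partial_\theta^j\gamma_\theta$ as $\sum_\ell\ell f(t/\ell^2,x/\ell)$. Here $\ell\lesssim1$ is dyadic, and $f$ is smooth and compactly supported, uniformly in $\theta$. The Fourier transform of this sum is bounded by
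\[
C\sum_\ell\ell^4(1+\ell|\omega|)^{-5}\lesssim(1+|\omega|)^{-4}.
\]
Hence $\|\partial_\theta^j\gamma_\theta\|_\op\lesssim1$, and $k_\theta(\mu,\mu)\lesssim\|\mu\|^2$.

For the converse, fix $\chi\in C_c^\infty((0,\infty)\times G)$ equal to one on $K$. For smooth $F\in\cW$, Duhamel's formula expresses $\chi F$ as the heat potential of $(\partial_t-\theta\partial_x^2)(\chi F)$. The field $u/\sigma$ is the same potential of the white noise. By the Cauchy--Schwarz inequality,
\[
|\mu(F)|=|\mu(\chi F)|\le k_\theta(\mu,\mu)^{1/2}\,\|(\partial_t-\theta\partial_x^2)(\chi F)\|_{L^2}\lesssim k_\theta(\mu,\mu)^{1/2}\|F\|_\cW .
\]
Taking the supremum over $F$ completes the proof.\qed

\subsection*{Proof of Lemma~\ref{le:count}}
(a) Repeatedly choose a closest pair $(z,z')$ among the remaining points, and delete $z$. The first box of its cell contains no remaining point other than $z$. So the $N-1$ chosen pairs occupy distinct cells.

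For the upper bound we use a standard net argument. Order $X$ so that each $z_i$ maximizes the distance $r_i$ to $\{z_1,\dots,z_{i-1}\}$, with $r_1=\infty$. Every point of $X$ is then within $\ell$ of $\{z_i:r_i>\ell\}$. Given a pair whose cell has side $\ell$, choose such approximations of its two endpoints. They are distinct, and the later one, $z_j$, satisfies $\ell<r_j\le34\ell$. Assign the cell to $z_j$. Its side is comparable to $r_j$, and both its boxes lie within $Cr_j$ of $z_j$. So each point receives boundedly many cells.

(b) Call a set mixed if it contains a pair of slope less than $1/2$ and a pair of slope greater than $2$. In a subset of $Y$ that is not mixed, either the space coordinates are $d/3$-separated or the time coordinates are $d^2/9$-separated. Such a subset has at most $C(1+r/d)^2$ points in a ball of radius $r$.

Among the boxes of side at most one in which the remaining points of $Y$ form a mixed set, choose one of smallest side. This side is at least $d/2$. The remaining points in each of its eight children are not mixed. Declare them a group, and delete them. Repeat as long as possible, say $k$ times. Finally, declare the remaining points in each box of side one a group. This produces at most $8k+C$ groups, in distinct boxes.

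At each step the chosen box $Q$ contains a pair of each of the two kinds. Their cells are contained in $Q\times Q$, whereas pairs found later have no endpoint in $Q$. Hence $k\le D$.\qed

\subsection*{Proof of Lemma~\ref{le:extract}}
Extend $B$ by zero on the orthogonal complement of $V$. Fix $\eta\in(0,\frac12)$. For a pair $p$ whose cell has side $\ell$, let $\tilde e_p\in\cH$ be obtained by restricting the Fourier transform of $e_p$ to $\Omega_\ell=\{\eta\le\ell|\omega|\le1/\eta\}$. Since $|\widehat{e_p}(\omega)|^2\lesssim\ell^{-1}\min(1,\ell^2|\omega|^2)$, we have
\[
\|e_p-\tilde e_p\|^2\lesssim\int_{\Omega_\ell^c}\ell^{-1}\min(1,\ell^2|\omega|^2)\,|\omega|^{-4}\,d\omega\lesssim\eta .
\]
Choose $\eta$, depending on $\varepsilon$ and $C_0$, so that $\|B\tilde e_p\|\ge\varepsilon/2$ for the given pairs.

For $F\in\cW$, let $F_\ell$ be its part with frequencies in $\Omega_\ell$, so that $\tilde e_p(F)=e_p(F_\ell)$. On a box $Q$ of side $\ell$,
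\[
\sup_QF_\ell^2\lesssim\ell^{-3}\int_Q\big(F_\ell^2+\ell^2(\partial_xF_\ell)^2+\ell^4(\partial_tF_\ell)^2+\ell^6(\partial_t\partial_xF_\ell)^2\big).
\]
The cells are distinct, so $Q$ contains endpoints of boundedly many of the given pairs with cells of side $\ell$. The sum of $\tilde e_p(F)^2$ over the pairs with cells of side $\ell$ is therefore at most
\[
C\eta^{-6}\ell^{-4}\|F_\ell\|_{L^2}^2\lesssim\eta^{-10}\|F_\ell\|_\cW^2 .
\]
Each frequency lies in $O(\log(1/\eta))$ of the sets $\Omega_\ell$. Hence $\sum_p\tilde e_p(F)^2\le C_\eta\|F\|_\cW^2$, that is, $(\tilde e_p)$ is a Bessel system. Consequently $n\varepsilon^2/4\le\sum_p\|B\tilde e_p\|^2\le C_\eta\|B\|_\HS^2$.\qed

\subsection*{Proof of Lemma~\ref{le:mle}}
Write $\Psi=\bE\Psi+U$, where $U(\theta)=\xi^\top(P_\theta-I)\xi-\tr(P_\theta-I)$. If $\lambda_i$ are the eigenvalues of $P_\theta$, then
\[
\bE\Psi(\theta)=\sum_i(\lambda_i-1-\log\lambda_i)\asymp\|P_\theta-I\|_F^2 .
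\]
Since $\Psi(\theta^\star)\le\Psi(\theta_0)=0$,
\begin{equation}\label{eq:basic}
M(\theta^\star-\theta_0)^2\le\|P_{\theta^\star}-I\|_F^2\lesssim|U(\theta^\star)| .
\end{equation}
We use the hypercontractive bound $\|\xi^\top T\xi-\tr T\|_{L^k}\le Ck\|T\|_F$, valid for symmetric $T$ and $k\ge1$.

(a) Take a grid of mesh $1/N$ in $\Theta$, with $O(N)$ points including $\theta_0$. Let $H$ be the maximum of $|U(\theta)|/\|P_\theta-I\|_F$ over the grid, with $0/0=0$. Choosing $k\asymp\log N$ gives $\bE H^2\lesssim(\log N)^2$. Put $y=\|P_{\theta^\star}-I\|_F$. Passing to the nearest grid point in \eqref{eq:basic} yields
\[
y^2\lesssim H(y+1)+1+\xi^\top\xi/N .
\]
Hence $\bE y^2\lesssim(\log N)^2$, and (a) follows.

(b) By \eqref{eq:basic},
\[
M|\theta^\star-\theta_0|\lesssim\sup_\Theta|U'|\le|U'(\theta_0)|+\int_\Theta|U''| .
\]
The right side has $L^k$ norm at most $Ck\sqrt{C_1M}$.

(c) The variable $\zeta$ has unit variance, and $\|P_{\theta_0}'\|_\op/\sqrt\cI\to0$. So $\zeta\tod\cN(0,1)$ by Lyapunov's theorem. Let $\theta=\theta_0+v/\sqrt\cI$, with $v$ in a bounded set. Then $P_\theta-I-vP_{\theta_0}'/\sqrt\cI$ tends to zero in Frobenius norm, and $\|P_\theta-I\|_\op\to0$. Hence $\bE\Psi(\theta)\to v^2$ uniformly. By Taylor's formula with integral remainder, $\bE\sup_v|U(\theta)+2v\zeta|=O(M^{-1/2})$. This proves the expansion of $\Psi$.

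By (b), $v^\star=\sqrt\cI(\theta^\star-\theta_0)$ is bounded in probability. As $\theta_0$ is interior, $\theta_0+\zeta/\sqrt\cI\in\Theta$ with probability tending to one. Comparing the values of $\Psi$ at $v=v^\star$ and $v=\zeta$ gives $(v^\star-\zeta)^2\le o_\bP(1)$.\qed

\end{document}
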